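# Lossless Differentially Private Split Inference: A Critical Radius and a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In private split inference, a user sends a randomized embedding to a server, which tries to repair the damage before sampling a response. We determine when the repair can be perfect, so that the response has exactly its non-private distribution. The embedding lies in the unit ball of $\mathbb R^d$, shared randomness is allowed, and the user does not know the linear weights that the server will apply.

For every frozen model with continuous, positive output probabilities, the critical norm of these weights is the radius of the largest complex ball on which the model is holomorphic. Below it, lossless inference needs only a $d$-independent number of bits and a $d$-independent pure privacy budget. Above it, no $d$-independent Gaussian differential privacy (GDP) guarantee is possible.

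For linear softmax heads over arbitrarily large vocabularies, the transition occurs when the diameter $D$ of the weight vectors equals $\pi$. For each fixed $D>\pi$, the optimal GDP parameter is of order $\sqrt d$. Gaussian noise with a random variance nevertheless gives lossless $(\varepsilon,\delta)$-private inference with $\varepsilon=O((D+D^2)\log(4/\delta))$. This order is optimal for $D\ge2\pi$, small $\delta$ and large $d$. All results are information-theoretic.

## 1. Introduction

Large language models (LLMs) usually run on servers that their users do not control, and user queries can be sensitive. Split inference limits the exposure by letting the user embed the query and randomize the embedding under local differential privacy (DP). The randomization also changes the model's answers.

Existing systems differ in who repairs this change. SnD (Mai et al., 2024) and InferDPT (Tong et al., 2025) run an additional model on the user's device. DEL (Gu et al., 2026) moves the repair to the server: the user sends a stochastically quantized low-dimensional vector, and a trained soft prompt adapts the frozen LLM to the noise. Its experiments recover much of the lost utility and show that the latent dimension matters greatly. They leave open whether a server can recover *all* of the utility, and whether the cost of doing so must grow with the dimension.

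In this work, we answer these questions for sampled responses. Sampling is already random, so the server can try to use the privacy noise as part of its sampling randomness. We call a mechanism *lossless* if this succeeds exactly for every input. A lossless mechanism preserves the distribution of every quality score of the generated text.

**Contributions.** The following results concern inputs in the unit ball and a user who does not know the server's linear weights.

- We identify the critical weight norm for every frozen model with continuous, positive output probabilities (Theorem 4.2). Below it, a fixed number of private bits suffices in all dimensions. Above it, no dimension-free privacy profile $\delta(\varepsilon)$ decays superexponentially. For real-analytic models, exponential decay is attainable at every norm.
- For linear softmax heads, we prove a phase transition at weight diameter $\pi$, uniformly in the vocabulary size (Theorem 5.1). The optimal squared GDP parameter is bounded in $d$ below $\pi$, unbounded at $\pi$, and linear in $d$ above $\pi$.
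- For these heads, we give an explicit lossless mechanism at every temperature (Theorem 5.3). For every pair of inputs, its distinguishing advantage is within a factor $4/\pi$ of the smallest possible. For $D\ge2\pi$, small $\delta$ and large $d$, a compressed version has optimal-order privacy and communication.

## 2. Related Work

### 2.1 Privacy Protection for LLMs

Work on private compression mostly measures squared error (Chen et al., 2020; Jin et al., 2023), or simulates a mechanism that the user knows (Liu et al., 2024). Softmax sampling is itself an exponential mechanism (McSherry & Talwar, 2007), and Mattern et al. (2022) use its temperature to privatize text. There the party that samples holds both the input and the model. In our setting these are held by different parties.

Serving many tasks from one release goes back to the universal optimality of geometric noise for counts (Ghosh et al., 2012). Calmon et al. (2025) debias functions of a scalar under Laplace noise. We iterate a multivariate form of their identity, with the additional requirement that the estimate be a probability vector.

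### 2.2 Exact Sampling from Noisy Observations

Bernoulli factories transform coins of unknown bias (Keane & O'Brien, 1994). In one variable, real analyticity characterizes the factories whose number of tosses has an exponential tail (Nacu & Peres, 2005). Theorem 4.2(c) is a counterpart of their upper bound. Our dimension-free problem with a *fixed* budget is governed by a different condition, holomorphy on a whole complex ball. We use the Bernoulli race of Dughmi et al. (2017), modified to stop after a fixed number of rounds.

Seita et al. (2018) absorb Gaussian noise approximately into a logistic acceptance test, and Chen et al. (2026) obtain high-accuracy samplers from stochastic queries. For a binary head, exact sampling under a Gaussian scale mixture follows from Andrews & Mallows (1974).

Regev & Toner (2009) simulate inner-product correlations exactly with two bits. We use the rounding of Krivine (1979) to reach nonlinear functions. Our lower bounds draw on the link between dimension-free kernels and power series (Schoenberg, 1942), and on the hypercontractive method for one-way communication (Gavinsky et al., 2007).

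## 3. Preliminaries and Problem Setup

### 3.1 Differential Privacy

Inputs lie in the Euclidean unit ball $\mathbb B_d\subset\mathbb R^d$, and any two inputs are neighbors. The output $\mathcal M(x)$ of a mechanism includes all randomness shared with the server.

The mechanism is $(\varepsilon,\delta)$-DP if, for all inputs $x,x'$ and events $E$,
$$\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta .$$
It is $\mu$-GDP if testing $\mathcal M(x)$ against $\mathcal M(x')$ is always at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

We use three standard facts (Dong et al., 2022). Squared GDP parameters add under composition. A $\mu$-GDP mechanism is $(\varepsilon,\Phi(\mu/2-\varepsilon/\mu))$-DP for every $\varepsilon\ge0$. By Blackwell's theorem and data processing, its likelihood ratios have second moment at most $e^{\mu^2}$.

### 3.2 Threat Model and Problem Formulation

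The server is honest but curious, and the user sends one message. A *sampler* $p$ maps each input to a probability vector $(p_w(x))_{w\in W}$ on a finite set of responses.

**Definition 3.1 (Lossless mechanism).** A mechanism $\mathcal M$ is lossless for a family of samplers if each $p$ in the family has a randomized decoder whose output on $\mathcal M(x)$ has law $p(x)$, for all $x\in\mathbb B_d$.

The decoder may depend on $p$, but the mechanism may not. This expresses that the user does not hold the server's weights. We study two families.

**Frozen models.** Let $P$ be a continuous sampler on $\mathbb R^k$ with positive entries. The server feeds it a linear readout of the embedding:
$$\mathcal P_d(P,R)=\{x\mapsto P(Ux):\ U\in\mathbb R^{k\times d},\ \|U\|_{\rm op}\le R\}.$$
The *critical radius* $R^*(P)\in[0,\infty]$ is the supremum of all $R\ge0$ such that every $P_w$ extends holomorphically from $\{u\in\mathbb R^k:|u|<R\}$ to $\{z\in\mathbb C^k:|z|<R\}$. Here $|\cdot|$ is the Euclidean norm.

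**Softmax heads.** The family $\mathcal S_d(D)$ consists of all samplers
$$p_w(x)\propto\exp(\langle a_w,x\rangle+\beta_w),\qquad \max_{w,w'}|a_w-a_{w'}|\le D,$$
with any finite vocabulary $W$ and any real biases $\beta_w$.

## 4. Methodology

### 4.1 Privacy Protection Mechanism

Neither mechanism considered by Gu et al. (2026) is lossless for a nonconstant logistic head on an open set of inputs. After Gaussian noise, every output probability is an entire function of $x$. After binomial quantization, it is a polynomial. The logistic function has complex poles.

We keep their one-bit quantizer but apply it to a nonlinear random feature. Put $\kappa=\operatorname{arsinh}1$. For a unit vector $u$ in a real Hilbert space, define the unit vectors
$$K_\pm(u)=\Big((\pm1)^j\sqrt{\tfrac{\kappa^{2j+1}}{(2j+1)!}}\;u^{\otimes(2j+1)}\Big)_{j\ge0}.$$

**Definition 4.1 (One-bit report).** Fix $\lambda>1$. Let $\psi(x)$ be the vector $\sqrt{1-\lambda^{-2}}\,(\lambda^{-j}x^{\otimes j})_{j\ge0}$, completed to unit length by one extra coordinate. The parties share a fresh centered Gaussian process $G$ with $\mathbb E\,G(u)G(u')=\langle u,u'\rangle$. The user computes
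$$v=\operatorname{sign}G(K_+(\psi(x)))$$
and sends $2v$ with probability $3/4$, and $-2v$ otherwise.

Each report is $(\ln3,0)$-DP for every value of the shared randomness.

### 4.2 Utility Preserving Mechanism

One report gives the server a bounded unbiased estimate of any power series in $x$ that converges fast enough. The difficulty is to keep such estimates positive, so that they can serve as sampling probabilities. The next theorem says when this can be done. It is proved in Appendix C.

**Theorem 4.2 (Critical radius).** *Let $P$ be a continuous sampler on $\mathbb R^k$ with positive entries, and let $R>0$.*

*(a) If $R<R^*(P)$, there are $\lambda>1$ and $B<\infty$, depending only on $P$ and $R$, such that $B$ reports are lossless for $\mathcal P_d(P,R)$ in every dimension $d$. This mechanism is $(B\ln3,0)$-DP.*

*(b) Suppose $R>R^*(P)$, and let $\delta(\varepsilon)^{1/\varepsilon}\to0$ as $\varepsilon\to\infty$. Then for some $d$, no lossless mechanism for $\mathcal P_d(P,R)$ is $(\varepsilon,\delta(\varepsilon))$-DP for all $\varepsilon$. In particular, no finite GDP parameter works in all dimensions.*

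*(c) If $P$ is real-analytic on $\mathbb R^k$, there are $c,C>0$, depending only on $P$ and $R$, with the following property. In every dimension, a random number of reports is lossless for $\mathcal P_d(P,R)$ and is $(\varepsilon,Ce^{-c\varepsilon})$-DP for all $\varepsilon\ge0$.*

**Remark 4.3.** Softmax attention, SiLU, GELU and normalization with a positive stabilizer are real-analytic. A transformer built from them therefore has $R^*>0$ when it is sampled at positive temperature, without truncation, with fixed prompt and response lengths. The theorem then applies to its whole response.

The constants depend on the model and may be very large. We make no claim about running time, or about the case $R=R^*$ in (a) and (b).

## 5. Softmax Heads with Arbitrary Vocabulary

### 5.1 Impact of Temperature and Latent Dimension

Theorem 4.2 fixes the number of directions that the model reads and the number of responses. For softmax heads, both restrictions can be removed. Let $\mu_d(D)$ be the infimum of the GDP parameters of lossless mechanisms for $\mathcal S_d(D)$.

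**Theorem 5.1 (Critical temperature).**

*(a) If $D<\pi$, there are $\lambda>1$ and $B<\infty$, depending only on $D$, such that $B$ reports are lossless for $\mathcal S_d(D)$ for every $d$. In particular, $\sup_d\mu_d(D)<\infty$.*

*(b) If $D\ge\pi$, there is a constant $C_D$ such that, for every $d$,*
$$\frac12\Big(1-\frac\pi D\Big)^2d+\ln d-C_D\ \le\ \mu_d(D)^2\ \le\ \frac{8D^2}{\pi}\,d .$$

The proof is in Appendix D. It gives no explicit value of $B$.

Weights of diameter $D_1$ thus have critical temperature $D_1/\pi$. The response itself shows no transition: since $|\nabla\ln p_w|\le D$, it is $(2D,0)$-DP in every dimension. The dimension dependence at low temperature is entirely a cost of splitting the computation.

### 5.2 Privacy beyond the Critical Temperature

The obstruction concerns a fixed GDP budget. It disappears when the noise level is random.

**Definition 5.2 (Random-variance Gaussian mechanism).** Let $E_1,E_2,\dots$ be standard exponential variables and $N\sim\mathcal N(0,I_d)$, all independent. The user sends
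$$\mathcal M_D(x)=(\tau,\ x+\sqrt\tau N),\qquad \tau=\sum_{j\ge1}\frac{2E_j}{(2j-1)^2D^2}.$$

**Theorem 5.3.**

*(a) For all $D>0$ and $d$, the mechanism $\mathcal M_D$ is lossless for $\mathcal S_d(D)$. For every $\delta\in(0,1)$, it is $(\varepsilon,\delta)$-DP with $\varepsilon=(2D^2+3D)\ln(4/\delta)$. It has a lossless compressed version that is $(4\varepsilon,2\delta)$-DP and sends at most $1.1D^2+9$ bits in expectation.*

*(b) For inputs $x,x'$, put $t=\tanh(D|x-x'|/4)$. The total variation distance between $\mathcal M_D(x)$ and $\mathcal M_D(x')$ is $\frac4\pi\arctan t$. For every lossless mechanism for $\mathcal S_d(D)$, this distance is at least $t$.*

*(c) There are absolute constants $c,c',C>0$ with the following property. Let $D\ge2\pi$, and suppose every head in $\mathcal S_d(D)$ can be decoded from $\mathcal M$ with total variation error at most $\eta$ on every input. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then*
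$$\delta+\eta+D^2/d\ \ge\ c\,e^{-C\varepsilon/D^2}.$$
*If $\mathcal M$ sends a prefix-free message and $\eta+D^2/d\le c/4$, its expected length is at least $c'D^2$ on some input.*

The proof is in Appendix E.

**Remark 5.4.** For $D\ge2\pi$, sufficiently small $\delta$ and $d\ge D^2/\delta$, the optimal budget is $\varepsilon=\Theta(D^2\log(1/\delta))$. Allowing an output error of $\delta$ does not improve this order.

Moreover, $m$ independent messages serve $m$ adaptively chosen heads. This covers autoregressive generation whose logits are linear in $x$, with weights of diameter at most $D$ that depend arbitrarily on the generated prefix.

## 6. Conclusion

Server-side compensation can remove all effects of privacy noise on the law of a sampled response. For a user who does not know the server's linear weights, the complex singularities of the model decide whether a fixed privacy budget suffices in all dimensions. For linear softmax heads, the critical diameter is $\pi$. Efficient decoders and the critical radii of trained LLMs remain open.

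## Impact Statement

The server sees the response, so no lossless mechanism can be more private than the response itself. Our results do not show that present LLMs can be served with a small privacy budget. They concern the law of the response, rather than perplexity conditioned on one noise draw. The dimension-dependent lower bounds use $2^d$ inputs and need not apply to a small embedding table.

## Appendix A. Exact Sampling from Reports

For $s>0$, let $\mathcal A_s$ be the space of series $f(z)=\sum_{j\ge0}\langle f_j,z^{\otimes j}\rangle$ with
$$\|f\|_s=\sum_j s^j\|f_j\|<\infty .$$
Here $f_j$ is a symmetric $j$-tensor over complex $\ell^2$, its norm is the Hilbert–Schmidt norm, and the pairing is bilinear. A homogeneous polynomial $\sum_{|\alpha|=j}c_\alpha z^\alpha$ has squared norm $\sum|c_\alpha|^2\alpha!/j!$.

Symmetrization is a contraction, so $\mathcal A_s$ is a commutative unital Banach algebra. Polynomials in finitely many coordinates are dense in it, and $|f(z)|\le\|f\|_s$ for $|z|\le s$.

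Fix $\lambda>1$ and put $\Gamma=\pi/(\kappa\sqrt{1-\lambda^{-2}})>1$. Throughout this appendix, $U:\mathbb R^d\to\ell^2$ is any real contraction known to the server.

**Lemma A.1.** *If $f$ has real coefficients and $\|f\|_\lambda\le b$, where $b>0$, then one report gives an unbiased estimator of $f(Ux)$ with values $\pm\Gamma b$.*

*Proof.* The vector $\phi=(\lambda^j(U^*)^{\otimes j}f_j/b)_j$ has norm at most one. Complete it to unit length using a coordinate different from the one added to $\psi$. Then $\langle\phi,\psi(x)\rangle=\sqrt{1-\lambda^{-2}}\,f(Ux)/b$.

We have $\langle K_-(\phi),K_+(\psi)\rangle=\sin(\kappa\langle\phi,\psi\rangle)$, with $\kappa<\pi/2$. The signs of two standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$, and the report has conditional mean $v$. Hence the report times $\operatorname{sign}G(K_-(\phi))$ has mean $\frac{2\kappa}\pi\langle\phi,\psi(x)\rangle$. Multiply it by $\Gamma b/2$. ∎

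**Lemma A.2.** *Let $q$ be a real polynomial on $[-a,a]^n$. From $N$ independent $\pm a$-valued samples with mean $t_i$ for each coordinate $i$, one can estimate $q(t)$ without bias. Every value of the estimator is within $O_{q,a}(1/N)$ of the range of $q$ on the cube.*

*Proof.* Replace each power $t_i^j$ by the average of all products of $j$ distinct samples. This is unbiased. It differs from the $j$th power of the sample mean by $O(1/N)$, because that is the fraction of index tuples with a repetition. ∎

**Lemma A.3.** *Let $\mathcal F$ be a totally bounded set of real series in $\mathcal A_{\lambda^3}$, all at least $4\theta>0$ on the real ball of radius $\lambda^3$. There are $N,M<\infty$ such that, for all $f\in\mathcal F$, $d$ and $U$, a batch of $N$ reports gives an unbiased estimator of $f(Ux)$ with values in $[\theta,M]$.*

*Proof.* Put $\eta=\theta/(2\Gamma)$. Choose finitely many real polynomials, all in the first $n$ coordinates, such that each $f\in\mathcal F$ satisfies $\|f-q\|_{\lambda^3}\le\eta$ for one of them. Any such $q$ is at least $3\theta$ on the real ball of radius $\lambda^3$.

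Consider the barrier
$$b_m(z)=\lambda^{-4m}(z_1^2+\dots+z_n^2)^m .$$
It is nonnegative on $\mathbb R^n$, and at least $\lambda^{2m}$ at real points with $|z|\ge\lambda^3$. Its norm, however, is small. Concatenating words shows that $(m!/\alpha!)^2\le(2m)!/(2\alpha)!$ for $|\alpha|=m$, so
$$\|b_m\|_\lambda\le\lambda^{-2m}(m+1)^{n/2}.$$
For one large $m$, therefore, $\|b_m\|_\lambda\le\eta$, and every such $q$ satisfies $q+b_m\ge3\theta$ on the cube $[-\Gamma\lambda,\Gamma\lambda]^n$.

Lemma A.1 supplies $\pm\Gamma\lambda$-valued samples with mean $(Ux)_i$. By Lemma A.2, boundedly many reports estimate $(q+b_m)(Ux)$ without bias, with values in a bounded subset of $[2\theta,\infty)$. The remainder satisfies $\|f-q-b_m\|_\lambda\le2\eta$. One more report estimates it with values $\pm\theta$. Add the two estimators. ∎

**Lemma A.4.** *Let $\nu$ be a positive distribution on $W$, and let $0<\theta<1\le M$. Suppose one batch of reports gives, for any chosen $w$, an unbiased estimator of $p_w(x)/\nu_w$ in $[\theta,M]$. Then $J$ independent batches give an exact sample from $p(x)$, where $J$ depends only on $\theta$ and $M$.*

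*Proof.* Choose $J$ with $(1-\frac{1-\theta}M)^J\le\theta$. Then choose $M'\ge M$ with $(1-\frac{1-\theta}{M'})^J=\theta$.

In each round, draw $w\sim\nu$, compute its estimate $Z$ from a fresh batch, and accept with probability $(Z-\theta)/M'$. A round accepts $w$ with probability $(p_w(x)-\theta\nu_w)/M'$. Its total acceptance probability is $(1-\theta)/M'$, whatever $x$ is.

Thus all rounds fail with probability $\theta$, and the first accepted response is $w$ with probability $p_w(x)-\theta\nu_w$. If all rounds fail, output a sample from $\nu$. ∎

## Appendix B. Private Mechanisms Give Bounded Polynomials

Let $\alpha_1,\dots,\alpha_d$ be independent and uniform on $\{\pm1\}^k$. For $t\in\mathbb R^k$ with $\|t\|_1\le1$, let $\xi_1,\dots,\xi_d$ be conditionally independent signs with means $\langle t,\alpha_i\rangle$. Let $Y\sim\mathcal M(\xi/\sqrt d)$, and write $\mathbb E_t$ for expectation in this experiment.

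**Lemma B.1.** *Let $g_y(\alpha)\in[-1,1]$ be measurable. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, there is a polynomial $h$ on $\mathbb C^k$ with*
$$|h(t)-\mathbb E_t\,g_Y(\alpha)|\le\delta\quad(t\in\mathbb R^k,\ \|t\|_1\le1),\qquad |h(z)|\le e^{\varepsilon|z|^2}\quad(|z|\le1).$$
*The same holds with $\varepsilon=(B/\delta)\ln2$ if $\mathcal M$ sends a prefix-free message of expected length at most $B$ on every input. If $\mathcal M$ is $\mu$-GDP, one can instead have $h(t)=\mathbb E_t\,g_Y(\alpha)$ and $|h(z)|\le e^{\mu^2/2}$ for $|z|\le1$.*

*Proof.* We choose a probability measure $Q$ and functions $L_y(\xi)\ge0$ such that $L_y(\xi)Q(dy)$ is a submeasure of the law of $\mathcal M(\xi/\sqrt d)$, with mass at least $1-\delta$.

- Under $(\varepsilon,\delta)$-DP, let $Q$ be the law of $\mathcal M(0)$. Cap the density of the absolutely continuous part at $e^\varepsilon$.
- For a prefix-free message, let $Q$ draw the shared randomness and then a codeword with probability proportional to $2^{-\text{length}}$. Discard codewords longer than $B/\delta$. Markov's inequality gives the mass bound, and Kraft's inequality gives $L\le e^\varepsilon$.
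- Under GDP, let $Q$ be the law of $\mathcal M(0)$ and keep the full density. Then $\delta=0$ and $\int L^2dQ\le e^{\mu^2}$.

Using the Fourier–Walsh coefficients of $L_y$, define
$$h(z)=\int\sum_{S\subseteq[d]}\widehat L_y(S)\;\mathbb E_\alpha\Big[g_y(\alpha)\prod_{i\in S}\langle z,\alpha_i\rangle\Big]\,Q(dy).$$
At real $t$ with $\|t\|_1\le1$, this equals $\mathbb E_t\int g_y(\alpha)L_y(\xi)\,Q(dy)$. This proves the approximation claim.

Put $\rho=|z|\le1$. The products indexed by $S$ are orthogonal functions of $\alpha$, with norms $\rho^{|S|}$. By Cauchy–Schwarz and Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9), the integrand has modulus at most
$$\Big(\sum_S\rho^{2|S|}\widehat L_y(S)^2\Big)^{1/2}\le\big(\mathbb E_{\xi\text{ uniform}}\,L_y(\xi)^{1+\rho^2}\big)^{1/(1+\rho^2)} .$$
Jensen's inequality now gives $|h(z)|\le\max_\xi(\int L_y(\xi)^{1+\rho^2}dQ)^{1/(1+\rho^2)}$. This is at most $e^{\varepsilon\rho^2}$ in the first two cases, and at most $e^{\mu^2/2}$ in the third. ∎

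We also use the two-constants theorem (Ransford, 1995, Section 4.3). If $u$ is holomorphic near a closed half-disk, with $|u|\le a$ on the diameter and $|u|\le b$ on the arc, then $|u(z)|\le a^\omega b^{1-\omega}$ at interior points. Here $\omega\in(0,1)$ is the harmonic measure of the diameter seen from $z$.

## Appendix C. Proof of Theorem 4.2

**(a)** Choose $\lambda>1$ with $\lambda^4R<R^*$. For each $w$, the function $f(z)=|W|P_w(Rz)$ is bounded and holomorphic on the ball of radius $\lambda^4$ in $\mathbb C^k$. By Cauchy's estimate, its degree-$j$ part is $O(\lambda^{-4j})$ on the complex unit sphere.

The squared tensor norm of a homogeneous polynomial of degree $j$ is $\binom{j+k-1}{j}$ times its mean squared modulus on that sphere. Hence $f\in\mathcal A_{\lambda^3}$. These finitely many functions have a positive minimum on the real ball of radius $\lambda^3$. Apply Lemma A.3 with the contraction $U/R$, and then Lemma A.4 with uniform $\nu$.

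**(b)** Suppose such mechanisms exist in every dimension. We show that $R^*\ge R$.

Fix $0<R'<R$, a response $w$, and an orthogonal $k\times k$ matrix $O$. In the experiment of Appendix B, put
$$U_\alpha=R'O\,[\alpha_1\cdots\alpha_d]/\sqrt d .$$
Let $g_y(\alpha)$ be the probability that the decoder for $U_\alpha$ outputs $w$. Set it to zero if $\|U_\alpha\|_{\rm op}>R$.

By the law of large numbers, $\|U_\alpha\|_{\rm op}\to R'$ and $U_\alpha\xi/\sqrt d\to R'Ot$ in probability as $d\to\infty$. Losslessness and continuity give $\mathbb E_t\,g_Y(\alpha)\to P_w(R'Ot)$.

For each positive integer $n$, apply Lemma B.1 with $\varepsilon=n$, and take a subsequential limit in $d$ by Montel's theorem. This gives a holomorphic $H_n$ on the open unit ball with
$$|H_n|\le e^n,\qquad |H_n(t)-P_w(R'Ot)|\le\delta(n)\quad\text{for real }\|t\|_1<1.$$

Smallness on a real cube around zero passes to a small polydisk, by the two-constants theorem applied one coordinate at a time. It then passes to any ball $|z|\le\rho<1$, by the three-circles theorem on lines through zero. So there is $\omega=\omega(k,\rho)>0$ such that, for large $n$,
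$$\sup_{|z|\le\rho}|H_{n+1}-H_n|\le(\delta(n)+\delta(n+1))^\omega\,(2e^{n+1})^{1-\omega}.$$
These bounds are summable because $\delta(n)^{1/n}\to0$. Thus $H_n$ converges to a holomorphic $H^O$ that equals $P_w(R'Ot)$ for real $\|t\|_1<1$.

The functions $u\mapsto H^O(O^\top u/R')$ agree on a real neighborhood of zero, so they coincide for all $O$. Every real $u$ with $|u|<R'$ equals $R'Ot$ for some $O$, with $t=(|u|/R')e_1$. The common function therefore extends $P_w$ to the complex ball of radius $R'$. Let $R'\uparrow R$.

**(c)** Take $\lambda=2$. Lemma A.1 supplies $\pm1$-valued samples of the coordinates of $t=Ux/(2R\Gamma)$. We must estimate $f(t)=|W|P_w(2R\Gamma t)$. Let $4\theta>0$ be the minimum of these functions on $[-1,1]^k$.

Each $f$ is holomorphic near $\mathcal E^k$, for a sufficiently thin filled ellipse $\mathcal E$ with foci $\pm1$. Let $q$ be half the Chebyshev polynomial of degree $m$. For large $m$ we have $|q|\ge4$ on $\partial\mathcal E$, while $|q|\le\frac12$ on $[-1,1]$. Insert the classical Jacobi expansion
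$$\frac1{\zeta-s}=\frac{q(\zeta)-q(s)}{\zeta-s}\sum_{j\ge0}\frac{q(s)^j}{q(\zeta)^{j+1}}$$
into Cauchy's formula in each variable, and take real parts. On $[-1,1]^k$, this gives
$$f(t)=\sum_{j\in\mathbb Z_{\ge0}^k}r_j(t)\prod_{i=1}^kq(t_i)^{j_i}.$$
Each $r_j$ has degree less than $m$ in each variable, and its coefficients are $O(4^{-|j|})$.

By Lemma A.2, a fixed number $N_0$ of samples estimates $q(t_i)$ without bias, with values in $[-1,1]$. Multiply independent estimates to obtain each term, reusing the samples across terms. The sum of the terms with $|j|=n$ then has an unbiased estimator $Z_n$ from $k(N_0n+m)$ reports, with $|Z_n|\le C(n+1)^k4^{-n}$.

Choose $n_0$ so large that the partial sum over $|j|\le n_0$ is at least $3\theta$ on the cube, and $2^n|Z_n|\le\theta$ for $n>n_0$. Lemma A.2 gives a bounded unbiased estimator $Z\ge2\theta$ of this partial sum.

In each batch, shared randomness selects $n>n_0$ with probability $2^{n_0-n}$, and the user sends enough reports for $Z$ and $Z_n$. Then $Z+2^{n-n_0}Z_n$ is unbiased, bounded and at least $\theta$. Lemma A.4 completes the decoder.

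The total number $B$ of reports is independent of $x$ and has an exponential tail. The mechanism is therefore $(\varepsilon,\Pr[B\ln3>\varepsilon])$-DP, as required. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 The case $D<\pi$

Choose $\lambda>1$ with $D'=\lambda^3D<\pi$. For a head $p$, put $\nu=p(0)$. Then
$$\frac{p_w(x)}{\nu_w}=\frac1{F(x)},\qquad F(z)=\mathbb E\,e^{\langle A,z\rangle},\qquad A=a_b-a_w,\quad b\sim\nu .$$
Rotate coordinates so that $\mathbb E AA^\top$ is diagonal, with entries $\sigma_1\ge\sigma_2\ge\cdots$. Their sum is at most $D^2$. The rotation will serve as the contraction in Lemma A.3. Let $\mathcal K\subset\mathcal A_{\lambda^3}$ be the set of all functions $F$ obtained in this way, over all dimensions, heads and responses.

*The set $\mathcal K$ is totally bounded.* We have $F_j=\mathbb EA^{\otimes j}/j!$, so $\|F_j\|\le D^j/j!$. Let $\Pi$ project onto the first $n$ coordinates, and let $A'$ be an independent copy of $A$. By Pythagoras' theorem,
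$$\begin{aligned}\|\mathbb EA^{\otimes j}-\mathbb E(\Pi A)^{\otimes j}\|^2&=\mathbb E\big[\langle A,A'\rangle^j-\langle\Pi A,\Pi A'\rangle^j\big]\\&\le jD^{2j-2}\,\mathbb E|\langle A-\Pi A,\,A'-\Pi A'\rangle|\\&\le jD^{2j-2}\Big(\sum_{i>n}\sigma_i^2\Big)^{1/2}\le\frac{jD^{2j}}{\sqrt n}.\end{aligned}$$
Truncating to $n$ coordinates and degree $n$ therefore has an error that tends to zero uniformly over $\mathcal K$. The truncations form a bounded subset of a finite-dimensional space.

*Every element of the closure $\overline{\mathcal K}$ is invertible.* For $|z|\le\lambda^3$, the values of $\operatorname{Im}\langle A,z\rangle$ lie in an interval of length $D'<\pi$, and $|\operatorname{Re}\langle A,z\rangle|\le D'$. Hence
$$|F(z)|\ge e^{-D'}\cos(D'/2)>0,$$
and this bound passes to the closure.

We now follow Gelfand's proof of Wiener's lemma. A character of $\mathcal A_{\lambda^3}$ has norm one, so on linear forms it is evaluation at some $z\in\ell^2$ with $|z|\le\lambda^3$. By multiplicativity and density, it is evaluation at $z$ on the whole algebra. No character vanishes on an element of $\overline{\mathcal K}$, so each such element is invertible.

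Inversion is continuous and $\overline{\mathcal K}$ is compact. Thus $\{1/F:F\in\mathcal K\}$ is totally bounded. Its members are real and at least $e^{-D'}$ on the real ball of radius $\lambda^3$. Lemmas A.3 and A.4 give a lossless mechanism whose number of reports depends only on $D$. Each report is $2\Phi^{-1}(3/4)$-GDP, so $\mu_d(D)$ is bounded. ∎

### D.2 The lower bound for $D\ge\pi$

It suffices to treat odd $d\ge51$. Even dimensions follow by restricting to a hyperplane, and small dimensions are absorbed into $C_D$.

Put $\varrho=\pi/D\le1$. Use Lemma B.1 with $k=1$ and the binary heads with logits $(D\langle\alpha,x\rangle/\sqrt d,\,0)$. Label the responses $+1$ and $-1$, and let $g_y(\alpha)$ be the decoder's mean output. For a lossless $\mu$-GDP mechanism, we obtain
$$h(t)=\mathbb E\tanh(DS/2),\qquad |h(-\mathrm i)|\le e^{\mu^2/2},$$
where $S$ is the average of $d$ independent signs with mean $t$.

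We have the identities
$$\tanh\frac{DS}2=\frac2D\int_0^\infty\frac{\sin(uS)}{\sinh(\varrho u)}\,du,\qquad \mathbb Ee^{\mathrm id\theta S}=(\cos\theta+\mathrm it\sin\theta)^d .$$
Substitute $u=d\theta$, and evaluate the resulting polynomial identity at $t=-\mathrm i$. This gives
$$|h(-\mathrm i)|=\frac dD\left|\int_0^\infty\frac{\chi(\theta)\,d\theta}{\sinh(\varrho d\theta)}\right|,\qquad \chi(\theta)=(\cos\theta+\sin\theta)^d-(\cos\theta-\sin\theta)^d .$$
Since $d$ is odd, $\chi\ge0$ on $[0,\pi]$ and $\chi(\theta+\pi)=-\chi(\theta)$. The integral is therefore an alternating series with decreasing terms. Keep its first two terms, and use $\sinh(y+a)\ge e^a\sinh y$ and $1/\sinh y\ge2e^{-y}$, to get
$$|h(-\mathrm i)|\ge\frac{2d}D\,(1-e^{-\pi\varrho d})\int_0^\pi\chi(\theta)e^{-\varrho d\theta}\,d\theta .$$

On $[0,\pi/4]$, the second derivative of $\ln(\cos\theta+\sin\theta)$ is at least $-2$. So this function is at least $\theta-\theta^2$.

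Put $\theta_0=(1-\varrho)/2$ and restrict to $\theta\in[\theta_0+d^{-1/2},\,\theta_0+2d^{-1/2}]\subset[0,\pi/4]$. There the first power in $\chi$ is at least $2$, and the second is at most $1$. Consequently,
$$\chi(\theta)e^{-\varrho d\theta}\ge\tfrac12e^{d(\theta_0^2-(\theta-\theta_0)^2)}\ge\tfrac12e^{d\theta_0^2-4}.$$
Thus $e^{\mu^2/2}\ge c_D\sqrt d\,e^{d\theta_0^2}$ for some $c_D>0$. Taking logarithms proves the lower bound. ∎

### D.3 The upper bound for $D\ge\pi$

Put $r=\pi/(2D\sqrt d)$. If $|\operatorname{Im}z_j|\le r$ for all $j$, then $|\operatorname{Im}\langle a_b-a_w,z\rangle|\le\pi/2$, so $\operatorname{Re}(1/p_w(z))\ge1$. On this product of strips, $p$ is bounded and holomorphic, and $\operatorname{Re}p$ is a probability vector.

Poisson's formula for a strip, applied in each coordinate, gives
$$p(x)=\mathbb E\operatorname{Re}p(x+Z+\mathrm ir\sigma).$$
Here $\sigma$ is a uniform sign vector, and $Z$ is independent of it, with independent coordinates of density $\frac1{2r}\operatorname{sech}\frac{\pi u}{2r}$. Sending $x+Z$ is therefore lossless.

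Let $F$ be the distribution function of $Z_1$, and put $\Lambda=\Phi^{-1}\circ F$. Then
$$2rF'=\sin(\pi F)\le4F(1-F)\le e^{-\Lambda^2/2}.$$
The last inequality compares the planar Gaussian measure of a centered square with that of its inscribed disk. Hence $\Lambda'\le\ell:=\sqrt{\pi/2}/r$, and $F(y-u)\ge\Phi(\Lambda(y)-\ell u)$ for $u\ge0$.

Threshold tests are optimal for shifts of a log-concave density. A shift by $u$ in one coordinate is thus $\ell|u|$-GDP. Composition gives $\mu^2\le4\ell^2=8D^2d/\pi$. ∎

## Appendix E. Proof of Theorem 5.3

**Losslessness.** Let $\Delta$ be the Laplacian. Consider a monomial $F=p_{w_1}\cdots p_{w_n}$, and put $v=\sum_ia_{w_i}$. Differentiating twice gives
$$\Delta F=F\sum_{b,c}p_bp_c\Big[\langle v-na_b,\,v-na_c\rangle-\tfrac n2|a_b-a_c|^2\Big].$$
The bracket is at most $n^2D^2$, and $\sum_{b,c}p_bp_c=1$. So $(1-\Delta/(n^2D^2))F$ is a nonnegative combination of monomials of degree $n+2$. By induction,
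$$g^{(n)}=\prod_{j=1}^n\Big(1-\frac{\Delta}{(2j-1)^2D^2}\Big)\,p$$
has nonnegative entries. They sum to one, because the operator fixes constants.

For smooth $f$ with $f$ and its derivatives bounded, the resolvent identity for the heat semigroup reads
$$\mathbb E\,(f-\Delta f/s)(x+\sqrt{2E_1/s}\,N)=f(x),\qquad s>0.$$
Let $\tau_n$ be the sum of the first $n$ terms of $\tau$. Applying the identity $n$ times gives
$$\mathbb E\,g^{(n)}(x+\sqrt\tau N)=\mathbb E\,p(x+\sqrt{\tau-\tau_n}\,N)\longrightarrow p(x).$$
Let $g$ be a weak-* limit point of $g^{(n)}$ in $L^\infty$. It is a probability vector almost everywhere. Since $\sqrt\tau N$ has a density, $\mathbb E\,g(x+\sqrt\tau N)=p(x)$ for every $x$. The server samples from $g$ at the received vector.

**Privacy.** Put $r=\pi/(2D)$. The product formula for $\cosh$ gives $\mathbb Ee^{-s\tau}=1/\cosh(r\sqrt{2s})$. Markov's inequality with $s=r^2u^2/2$ yields
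$$\Pr[1/\tau>u]\le2e^{-r^2u/2}.$$
Given $\tau$, the privacy loss is $\mu^2/2+\mu Z$, where $Z$ is standard normal and $\mu^2\le4/\tau$. Let $\ell=\ln(4/\delta)$. Outside an event of probability at most $\delta$, we have $1/\tau\le2\ell/r^2$ and $Z\le\sqrt{2\ell}$. The loss is then at most
$$(16D^2/\pi^2+8D/\pi)\,\ell\le(2D^2+3D)\,\ell .$$

**Communication.** We use Proposition 4.2 and Theorems 4.3 and 4.6 of Liu et al. (2024), with their parameter $\alpha=2$. They simulate any $(\varepsilon,\delta)$-DP mechanism exactly from a dominating proposal $Q$. The simulation is $(4\varepsilon,2\delta)$-DP, and it sends a positive integer $K$ with
$$\mathbb E\log_2K\le\mathrm{KL}(\mathcal M(x)\|Q)+2\log_23.56,$$
where the divergence is in bits.

Take $Q$ to be the law of $\mathcal M_D(0)$. In nats, the divergence is at most
$$\tfrac12\,\mathbb E\tfrac1\tau=\tfrac12\int_0^\infty\mathbb Ee^{-s\tau}ds=\frac1{2r^2}\int_0^\infty\frac{u\,du}{\cosh u}<0.372D^2 .$$
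The Elias gamma code uses at most $2\log_2K+1$ bits, which proves (a).

**Total variation.** Since $\tau$ is part of the output, the distance equals $\Pr[|\sqrt\tau Z|\le|x-x'|/2]$. The variable $\sqrt\tau Z$ has characteristic function $1/\cosh(rs)$, and hence density $\frac D\pi\operatorname{sech}(Du)$. Integration gives $\frac4\pi\arctan t$.

Conversely, take the binary head with weight difference $D(x-x')/|x-x'|$ and equal logits at the midpoint of $x$ and $x'$. Its laws at $x$ and $x'$ are at distance $t$. Data processing proves (b).

**Lower bounds.** Use the binary heads of Appendix D.2. Put $\varrho=\pi/D\le\frac12$ and $f(z)=\tanh(Dz/2)$. Taylor's theorem gives $|\mathbb Ef(S)-f(t)|\le D^2/d$. The polynomial of Lemma B.1 therefore satisfies
$$|h-f|\le\gamma:=\delta+2\eta+D^2/d\qquad\text{on }[-1,1].$$

The only pole of $f$ in the closed upper half-disk of radius $2\varrho$ is $\mathrm i\varrho$, with residue $2\varrho/\pi$. Hence
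$$u(z)=(h(z)-f(z))\,(z-\mathrm i\varrho)/\varrho$$
is holomorphic there, and $|u(\mathrm i\varrho)|=2/\pi$.

On the diameter, $|u|\le3\gamma$. On the arc, $|u|\le C_1e^{4\pi^2\varepsilon/D^2}$ for an absolute constant $C_1$, because $\tanh$ is bounded on the circle of radius $\pi$. The two-constants theorem gives
$$2/\pi\le(3\gamma)^\omega\big(C_1e^{4\pi^2\varepsilon/D^2}\big)^{1-\omega},$$
where $\omega\in(0,1)$ is absolute by scale invariance. Rearranging proves the privacy bound in (c).

For a message of expected length at most $B$, apply the same argument with $\delta=c/4$ and $\varepsilon=(4B/c)\ln2$. If $\eta+D^2/d\le c/4$, it gives $e^{-C\varepsilon/D^2}\le\frac12$. Therefore $B\ge cD^2/(4C)$. ∎
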